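# Disentanglement from Limited Experience: A Sharp Capacity for Sparse Factors in Nonnegative, Energy-Efficient Linear Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegativity and energy efficiency make linear neurons selective for single independent factors, provided the network experiences the whole factor distribution. Real experience covers a tiny fraction of the possible combinations. We determine how much is needed. The network sees $N$ random combinations of $k$ bounded, i.i.d., orthogonally mixed factors. If each factor is active with probability at most $1/25$, we prove a sharp transition at an explicit value $\alpha_c$ of $k/N$, as $N\to\infty$. Below it, every globally optimal linear code is exactly disentangled and remains valid on all unseen combinations. Above it, every optimal code devotes a constant fraction of its squared weights to mixed selectivity. Mixing above $\alpha_c$ holds for every bounded factor distribution, and for balanced binary factors $k/N<1/60$ suffices for disentanglement. For binary factors active with probability at most $1/3$, we also prove that the optimum over arbitrary nonlinear tuning curves is disentangled when $N\gg k^2\log N$. Thus the same factors and the same objective can produce either cell types or mixed selectivity, depending on the number of trial types.

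## 1 Introduction

Some neurons report one interpretable variable, such as position (Hafting et al., 2005). Others respond to mixtures of task variables (Rigotti et al., 2013). A theory of neural representation should say which to expect. Machine learning faces the same question when it asks which inductive biases give disentangled units (Locatello et al., 2019).

Whittington et al. (2023) gave a normative answer. Among nonnegative linear codes for independent bounded factors, those of least energy assign each neuron to one factor. Their argument uses the stimulus at which all of a neuron's inputs are simultaneously least favourable. With many factors, that stimulus is almost never encountered. In their discussion they suggest that experience matters: tasks with few trial types may give mixed codes, and combinatorial tasks factored ones.

Later work characterised the fixed datasets on which the optimum is disentangled (Dorrell et al., 2025; 2026). The condition is a family of inequalities, one for every direction in factor space. It does not say how many trial types are needed to satisfy them.

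Here we 1) find the exact threshold for sparse factors; 2) show that it also separates codes that generalise combinatorially from codes that do not; 3) bound the threshold for other factor distributions; and 4) remove the assumption of linear tuning for sparse binary factors, at the price of more trials. Related work is in Appendix A.2 and all proofs are in Appendix A.3.

## 2 Linear disentanglement from finitely many trials

The factors $e_1,\dots,e_k$ are independent copies of a bounded, nonconstant random variable $e$. After an affine change, possibly a reflection, we may assume that

$$\min\operatorname{supp}e=0,\qquad \max\operatorname{supp}e=B,\qquad \mathbb Ee^2=1,\qquad \mu:=\mathbb Ee\le B/2 .$$

Write $\sigma^2=1-\mu^2$, and let $p=\mathbb P(e>0)$ be the probability that a factor is active. Then $\mu^2\le p$, with equality for binary factors.

The network experiences $N$ independent trial types $\mathbf e^1,\dots,\mathbf e^N\in\mathbb R^k$. It observes $\mathbf x^\nu=D\mathbf e^\nu$, where $D$ has orthonormal columns. For any number $n\ge k$ of neurons and any $K>0$, an *optimal code* solves

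$$\min\ \mathcal E=\frac1N\sum_{\nu}|\mathbf z^\nu|^2\quad\text{s.t.}\quad \mathbf z^\nu=M\mathbf e^\nu+\mathbf b_z\ge0,\quad W\mathbf z^\nu+\mathbf b_x=\mathbf x^\nu,\quad \|W\|_F^2=K. \tag{1}$$

This is the problem of Whittington et al. (2023, Theorem 2), imposed only on the trials experienced. We measure mixed selectivity by

$$\operatorname{mix}(M)=1-\frac{\sum_l\max_iM_{li}^2}{\|M\|_F^2}.$$

A code is *disentangled* if $\operatorname{mix}(M)=0$. It *generalises* if its rates are nonnegative and its read-out is exact for every $\mathbf e\in(\operatorname{supp}e)^k$.

Let $G$ be a standard Gaussian, and define

$$\psi(t)=\mathbb E(G-t)_+^2,\qquad \alpha_c=\min_{t\ge0}\ \big\{\mu^2t^2+(1-p)\,\psi(t)\big\}. \tag{2}$$

Throughout, the distribution of $e$ is fixed, $N\to\infty$, and $k/N\to\alpha\in[0,1)$. "With high probability" means with probability tending to one.

**Theorem 1.** Let $p\le1/25$.

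1. If $\alpha<\alpha_c$, then with high probability every optimal code is disentangled and generalises.
2. If $\alpha>\alpha_c$, there is a constant $c>0$ such that, with high probability, every optimal code has $\operatorname{mix}(M)\ge c$ and does not generalise.

For binary factors with $p=0.04$, $0.01$ and $0.001$, the threshold is about $9.7$, $24$ and $135$ trial types per factor. The number of possible trial types is $2^k$.

**Intuition.** Take a neuron tuned to factor $j$ and give it weak input from the other factors. Chance correlations let that input lower its rate on the trials where $e_j>0$, which saves energy. But the neuron is silent on the remaining trials, and it needs a baseline to stay nonnegative there. In (2), $t$ is this baseline. The first term is the increase in active firing that the chance correlations must undo. The second is the negativity on silent trials that they must remove. Tuning $k$ weights supplies a squared correction of size $k/N$.

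This picture explains local stability. The main work is to show that no distant solution, sparse or dense, wins first. That is where sparsity enters. Without it we have the following.

**Theorem 2.**

1. Part 2 of Theorem 1 holds for every bounded distribution. In particular, if $e$ has no atom at $0$, optimal codes are mixed at every $\alpha>0$.
2. Suppose $p<1$, and either $\mu<B/2$ or $e$ is symmetric about $B/2$. Then the conclusion of part 1 of Theorem 1 holds for $\alpha<\alpha_0$, where $\alpha_0>0$ depends only on the distribution. For binary factors with $1/25<p\le1/2$, one can take $\alpha_0=1/60$.
3. Suppose $n>k$, $\alpha>0$ and $32\sigma^2\ln(20/\alpha)<1$. Then with high probability no optimal code is disentangled.

For balanced binary factors this gives disentanglement below $1/60$ and mixing above $\alpha_c\approx0.196$.

Part 3 shows that Theorem 1 needs some assumption on the distribution. Let $e$ be proportional to $0,1,2$ with probabilities $\epsilon,1-2\epsilon,\epsilon$. For small $\epsilon$ we have $\sigma^2<2\epsilon$ and $\alpha_c\ge\epsilon\psi(1)$. With a spare neuron, mixing then already occurs at $\alpha=\alpha_c/2$.

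## 3 Disentanglement in machines: arbitrary tuning curves

The last hidden layer of an expressive network need not be linear in the factors. We model it by dropping the requirement $\mathbf z^\nu=M\mathbf e^\nu+\mathbf b_z$ from (1), so that the $\mathbf z^\nu$ are arbitrary nonnegative vectors. The corrigendum to Whittington et al. (2023) gives an entangled optimum for uniform factors in this setting. Sparse factors behave differently.

**Theorem 3.** Let the factors be binary with $p\le1/3$, and optimise over arbitrary nonnegative codes.

1. If $k^2\log N/N\to0$, then with high probability every neuron of every optimal code is, on the $N$ trials, a nonnegative multiple of one factor.
2. If $\alpha>\alpha_c$, then with high probability every optimal code has a neuron that is not a function of one factor.

## 4 Disentanglement in brains: the number of trial types

**Mixed selectivity can reflect limited experience.** Above capacity the factors are still independent and the read-out is still linear. Mixing arises because it saves energy on the trials that occur. The model therefore predicts that adding combinations of the same factors can turn mixed neurons into pure ones. Repeating the existing trials equally often leaves (1) unchanged.

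**Disentanglement and generalisation appear together.** A code that stays nonnegative on all combinations is never cheaper than the best disentangled code (Appendix A.3.5). Any energy saved by mixing is paid for with a negative rate on some unseen combination.

**Very rare factors need more experience.** For binary factors, (2) gives $\alpha_c\sim2p\ln(1/p)$ as $p\to0$.

## 5 Discussion

**What is not proved.** We do not know the exact threshold for dense factors such as balanced bits. For arbitrary tuning curves there is a gap between order $k$ and order $k^2\log k$ trials. We have not optimised the constants $1/25$, $1/60$ and $1/3$.

**Optimality and learning.** The theorems concern global optima with exact read-out and orthogonal mixing, for large $N$. They do not show that a learning rule finds these optima.

## 6 Conclusion

Nonnegative, energy-efficient linear codes have a capacity for disentanglement. For sparse i.i.d. factors it is given exactly by (2). With enough trial types per factor, the cheapest code consists of single-factor cells and covers every combination. With fewer, it is mixed and tied to the trials experienced.

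## A Appendix

### A.1 Definitions

We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. On $\mathbb R^m$ we also use the averaged inner product $\langle x,y\rangle=m^{-1}\sum_\nu x_\nu y_\nu$ and its norm $\|\cdot\|$. For random variables, $\|\cdot\|$ is the $L^2$ norm. The vectors $g,g'$ are standard Gaussian, and $\omega(T)=\mathbb E\sup_{v\in T}g\cdot v$. Constants $c,C>0$ do not depend on $N$ or $k$.

Let $A$ be the $N\times k$ matrix of trials, with columns $A_j$, and let $\bar A=A-\mu$ entrywise. A *neuron with weights $w$* is a nonnegative vector $z=\bar Aw+t\mathbf 1$. Let $c_j$ be the least $\|z\|^2$ of a nonnegative vector $\pm A_j+b\mathbf 1$.

The following hold with high probability.

- By Hoeffding's inequality, the column statistics converge uniformly in $j$. In particular $c_j\to1$ and $\|A_j\|\to1$.
- $\|\bar Av\|\le C|v|$ for all $v$ (Vershynin, 2018, Theorem 4.4.5).
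- $\mathbf 1,A_1,\dots,A_k$ are linearly independent. Indeed, a column lies in a fixed subspace of dimension at most $k$ with probability at most $(\max_x\mathbb P(e=x))^{N-k}$.

The last fact forces $WM=D$ and $W\mathbf b_z+\mathbf b_x=0$. It also makes $\mathcal E$ coercive, so optima exist.

### A.2 Related work

**Biological constraints.** Lemma 1 is the sufficient half of the criterion of Dorrell et al. (2025), adapted to (1). Dorrell et al. (2026) extend that criterion to nonorthogonal mixing, and show that sparsity governs whether a single variable is split into ON and OFF channels. Our contribution is to locate the point at which the criterion becomes true for random trials. The duality used for Theorem 3 is of the kind used by Sahiner et al. (2021).

**Phase transitions.** For binary factors, $\alpha_c+p$ is the threshold for nonnegative sparse recovery (Donoho and Tanner, 2005; see also Amelunxen et al., 2014). That theory treats convex problems with a known matrix, and corresponds to our local calculation. Global optimality needs the additional inequality in Lemma 3(c).

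**Methods.** The probabilistic tools are adapted from earlier work. We use the comparison of Gordon (1985), the interpolation of Carmona and Hu (2006), and the splitting into large and small coordinates of Oymak and Tropp (2018). Montanari and Zhou (2022) prove a related bound on how far projections of Gaussian data can be from Gaussian. The volume argument in A.3.6 follows Gluskin (1989).

### A.3 Details of derivations

#### A.3.1 Proof that it suffices to study one neuron

By rescaling $\mathbf z$ and $W$ in opposite directions, (1) is equivalent to minimising $\mathcal E\|W\|_F^2$.

**Lemma 1.** If each neuron of a code satisfies $\|z\|^2\ge\sum_jc_jw_j^2$, then $\mathcal E\|W\|_F^2\ge(\sum_j\sqrt{c_j})^2$. A disentangled code attains this value. Every optimal code is disentangled if every neuron with at least two nonzero weights satisfies

$$\|z\|^2>\sum_jc_jw_j^2. \tag{3}$$

**Proof.** Put $q_j=(M^\top M)_{jj}$, so that $\mathcal E\ge\sum_jc_jq_j$. Since $WM=D$,

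$$\|W\|_F^2\ge\operatorname{tr}(M^\top M)^{-1}\ge\sum_j1/q_j. \tag{4}$$

Cauchy–Schwarz gives the bound. It is attained by the cheapest neuron for each factor, scaled by $c_j^{-1/4}$. Under (3), any mixed neuron makes the bound strict. ∎

#### A.3.2 Proof of the inequalities for a model neuron

We first construct a Riesz product that tilts a weighted sum of factors downwards. Put $r=p/(1-p)$ and $S_u=\sum_iu_i(e_i-\mu)$.

**Lemma 2.** Let $p\le1/2$, $|u|=1$ and $0\le\theta\le1/|u|_\infty$. There is a random variable $\chi\ge0$ with

$$\mathbb E\chi=1,\qquad \mathbb E\chi S_u=-\theta\mu,\qquad \mathbb E\chi^2\le\exp(\theta^2r).$$

For $\theta=\min(\sqrt2,1/|u|_\infty)$, it also satisfies

$$\mathbb E\chi^2\le(1+r)\exp\big((\theta^2-1)\,r\,(1+r/2)\big). \tag{5}$$

**Proof.** Take

$$\chi=\prod_i\Big(1-\theta u_i\frac{1_{e_i>0}-p}{1-p}\Big).$$

The fractions lie in $\{1,-r\}$, so $\chi\ge0$. Independence gives the two identities and $\mathbb E\chi^2=\prod_i(1+\theta^2u_i^2r)$. If $\theta=1/|u|_\infty$, one factor equals $1+r$ and the others multiply to at most $\exp((\theta^2-1)r)$. If $\theta=\sqrt2$, use $\ln(1+r)\ge r-r^2/2$. ∎

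A *model neuron* is a random variable

$$Z=\sum_{i\in J}w_i(e_i-\mu)+sG+t,\qquad \sigma^2|w|^2+s^2=\sigma^2,$$

where $J$ is finite, $s\ge0$, and $G$ is independent of the factors. The Gaussian stands for many weak inputs. The variables $Z-t$ are uniformly sub-Gaussian. Define

$$\Delta_1^2=\mu^2t_+^2+(1-p)\|Z_-\|^2,\qquad \Delta_2^2=(\|Z_+\|-1)_+^2+\|Z_-\|^2 .$$

The first controls small perturbations of a pure neuron. The second is the squared distance from $Z$ to the nonnegative variables of energy at most one.

**Lemma 3.**

(a) If $p<1$, then $\Delta_1\ge\max(s\sqrt{\alpha_c},c)$, where $c>0$ depends only on the distribution.

(b) For every $\epsilon>0$ there is $c>0$ such that $\Delta_2\ge c$ whenever all $w_i\le1-\epsilon$. If $\mu=B/2$, assume instead that all $|w_i|\le1-\epsilon$.

(c) If $p\le1/25$, then $\Delta_2\ge s\sqrt{\alpha_c}$. For binary factors with $1/25<p\le1/2$, we have $\Delta_2\ge s/\sqrt{60}$.

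**Proof of (a).** For $s>0$, Jensen's inequality gives $\|Z_-\|^2\ge s^2\psi(t/s)$. Hence $\Delta_1^2\ge s^2\alpha_c$. Also

$$t_++2\|Z_-\|\ge\mathbb E|Z|\ge\tfrac12\mathbb E|Z-t|.$$

The right side is bounded below, because $Z-t$ has variance $\sigma^2$ and bounded fourth moment.

**Proof of (b).** Suppose $\Delta_2\to0$ along a sequence. Then $t$ is bounded. Order the weights by decreasing absolute value, and pass to a subsequence on which $t$ and each weight converge. By Lindeberg's theorem, $Z$ converges in law, with its moments, to

$$Z^*=\sum_iw_i^*(e_i-\mu)+s^*G+t^*.$$

This limit is nonnegative, has variance $\sigma^2$, and has $\|Z^*\|\le1$. Hence $s^*=0$, $|w^*|=1$ and $t^*\le\mu$. Conditioning on finitely many factors, nonnegativity gives

$$t^*\ge\sum_i\big(\mu\,(w_i^*)_++(B-\mu)(w_i^*)_-\big).$$

So $w^*$ has a single nonzero entry. It equals $1$, or possibly $-1$ if $\mu=B/2$. This contradicts the hypothesis.

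**Proof of (c).** Let $\alpha_*$ be $\alpha_c$ in the first case and $1/60$ in the second. Assume $s>0$ and divide $Z$ by $s$. We now have $Z=aS_u+G+t$ with $|u|=1$ and $a\ge0$, and the unit radius becomes $\rho=(a^2+\sigma^{-2})^{1/2}$.

Put $q=\|Z_-\|^2=\mathbb E\psi(t+aS_u)$. We may assume $q<\alpha_*$. With $\eta=\sqrt{\alpha_*-q}$, we must show that $\|Z_+\|\ge\rho+\eta$. Since $\|Z_+\|^2=\sigma^2\rho^2+t^2-q$, this is

$$t^2\ge\mu^2\rho^2+2\rho\eta+\alpha_*. \tag{6}$$

The function $\phi=\sqrt\psi$ is convex and strictly decreasing. Jensen's inequality under the density $\chi$ of Lemma 2, followed by Cauchy–Schwarz, gives

$$\phi(t-\theta\mu a)\le\mathbb E\,\chi\,\phi(t+aS_u)\le\|\chi\|\sqrt q. \tag{7}$$

We use the values $\psi(0.8)=0.1156\ldots$ and $\psi(1.2)=0.0477\ldots$

*Sparse factors.* Define $\tau$ by $(1-p)\psi(\tau)=q$. Evaluating (2) at $1.2$ gives $q\le\psi(\tau)<1.44/24+\psi(1.2)<0.108$, so $\tau>0.8$. Evaluating (2) at $\tau$ gives $\eta\le\mu\tau$. Thus (6) follows from

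$$t^2\ge(\mu\rho)^2+2\mu\rho\,\tau+\mu^2\tau^2+q. \tag{8}$$

For $\tau\ge0.8$ we have $0.96\tau^2-0.44\tau-0.0484-0.108>0$. Therefore

$$\tau^2\ge x^2+2x\tau+\mu^2\tau^2+q\qquad\text{for }0\le x\le0.22. \tag{9}$$

Suppose first that $\mu a\le2p$. Then $(\mu\rho)^2\le4/625+1/24<0.22^2$. Jensen's inequality gives $\psi(t)\le q\le\psi(\tau)$, so $t\ge\tau$. Now (9) gives (8).

Suppose next that $\mu a>2p$. Take $\theta=\min(\sqrt2,1/|u|_\infty)$. By (5) and $r\le1/24$,

$$\|\chi\|\le\sqrt{1+r}\,\exp\big(1.3p(\theta-1)\big)\le\sqrt{1+r}\,\big(1+1.4p(\theta-1)\big).$$

Since $(1+r)q=\psi(\tau)$, inequality (7) yields

$$\phi(t-\theta\mu a)\le\big(1+1.4p(\theta-1)\big)\phi(\tau).$$

The function $\psi$ is a convolution of log-concave functions, so it is log-concave. Hence $-\phi'(\tau)/\phi(\tau)\ge-\phi'(0)/\phi(0)=\sqrt{2/\pi}>0.7$. Convexity of $\phi$ now gives

$$\phi\big(\tau-(\theta-1)\mu a\big)\ge\big(1+1.4p(\theta-1)\big)\phi(\tau).$$

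Comparing the last two displays shows that $t\ge\mu a+\tau$. Square this and apply (9) with $x=\mu/\sigma\le24^{-1/2}$. Since $\rho\le a+1/\sigma$, we obtain (8).

*Denser binary factors.* Take $\theta=1$ in (7). Then $\psi(t-\mu a)\le\exp(1)/60<\psi(1.2)$, so $t\ge\mu a+1.2$. Here $\mu>0.2$, $\eta<0.13$, $\mu\le\sigma$ and $1/\sigma\le\sqrt2$. Consequently $2.4\mu a\ge2a\eta$ and $1.44>\mu^2/\sigma^2+2\eta/\sigma+1/60$. This proves (6). ∎

#### A.3.3 Proof that sampled neurons are controlled by model neurons

For nonempty $Q\subset\mathbb R^m$, let $h(\zeta)=\sup_{y\in Q}\langle\zeta,y\rangle$ and

$$d_R(x,Q)=\sup\{\langle\zeta,x\rangle-h(\zeta):\ \|\zeta\|\le1,\ |\zeta|_\infty\le R\}.$$

This function is nonnegative, vanishes on $Q$, and is 1-Lipschitz for $\|\cdot\|$.

**Lemma 4.** Let $X$ be an $m\times m'$ matrix with i.i.d. entries of mean zero and variance one, bounded by $L$, where $m'\le Lm$. Given $R,\epsilon>0$, there are $\kappa,c>0$ such that the following holds for large $m$. For any fixed $Q$ and any fixed $T\subset\{|v|\le1,\ |v|_\infty\le\kappa\}$, with probability at least $1-\exp(-cm)$,

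$$d_R(Xv,Q)\ge\mathbb E\,d_R(|v|g,Q)-\omega(T)/\sqrt m-\epsilon\qquad\text{for all }v\in T.$$

**Proof.** Put $f(v)=\mathbb E\,d_R(|v|g,Q)$ and fix a small $\eta$.

*Smoothing.* Replace $T$ by an $\eta$-net of at most $(3/\eta)^{m'}$ points. Divide $[-R,R]^m$ into cubes of side at most $\eta$. From each cube containing an admissible $\zeta$ with finite $h$, keep one whose $h$ is within $\eta$ of the infimum over such points. Call the resulting set $U$. By the operator norm bound, these replacements cost $O(\eta)$, with a constant depending only on $L$. Define

$$H(x)=\ln\sum_{\zeta\in U}\exp\big(\beta m(\langle\zeta,x\rangle-h(\zeta))\big),\qquad \Phi(X)=-\frac1{\beta m}\ln\sum_{v\in T}\exp\big(\beta mf(v)-H(Xv)\big).$$

For a large constant $\beta$, the value $\Phi(X)$ is within $\eta$ of $\min_v\max_\zeta[\langle\zeta,Xv\rangle-h(\zeta)-f(v)]$. Write $\operatorname{Av}$ for the average over $v$ with weights proportional to the summands in $\Phi$. Below, $C$ may depend on $\beta,R,L$, but not on $\kappa$.

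*Replacing $X$ by a Gaussian matrix $\Gamma$.* The first three derivatives of $H$ in any one coordinate are bounded by $C$. Hölder's inequality then gives

$$|\partial_{\nu i}^3\Phi|\le Cm^{-1}\operatorname{Av}|v_i|^3.$$

A bounded change in one matrix entry changes the weights of $\operatorname{Av}$ by a bounded factor. Differentiate $\mathbb E\Phi(\sqrt\lambda X+\sqrt{1-\lambda}\,\Gamma)$ in $\lambda$. Use Gaussian integration by parts for $\Gamma$. For an entry $\xi$ of $X$, use

$$|\mathbb E\xi F(\xi)-\mathbb EF'(\xi)|\le C\sup_{[-L,L]}|F''|.$$

The second-order terms cancel. Since $\sum_i|v_i|^3\le\kappa$, we obtain $|\mathbb E\Phi(X)-\mathbb E\Phi(\Gamma)|\le C\kappa$.

*The Gaussian matrix.* Gordon's inequality states that, for finite index sets and any deterministic offset $b(v,\zeta)$,

$$\mathbb E\min_v\max_\zeta\Big[\langle\zeta,\Gamma v\rangle+\frac{G|v|\|\zeta\|}{\sqrt m}+b\Big]\ge\mathbb E\min_v\max_\zeta\Big[|v|\langle\zeta,g\rangle+\frac{\|\zeta\|\,g'\cdot v}{\sqrt m}+b\Big].$$

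Take $b=-h(\zeta)-f(v)$. By Gaussian concentration and a grid in $s$, the supremum over $s\in[0,1]$ of $|d_R(sg,Q)-\mathbb E\,d_R(sg,Q)|$ tends to zero in mean, uniformly in $Q$. Also $\mathbb E(\sup_{v\in T}g'\cdot v)_+\le\omega(T)+1$. Therefore

$$\mathbb E\Phi(\Gamma)\ge-\omega(T)/\sqrt m-O(\eta)-o(1).$$

*Concentration.* Let $\Phi^\nu$ and $\operatorname{Av}^\nu$ be defined with row $X^\nu$ set to zero. Since $|\partial_\nu H|\le\beta R$, Jensen's inequality gives

$$\exp(\beta m|\Phi-\Phi^\nu|)\le\operatorname{Av}^\nu\exp(\beta R|X^\nu\cdot v|).$$

Given the other rows, the right side has expectation at most $C$, by Hoeffding's lemma. So the row-by-row martingale differences of $m\Phi$ are uniformly conditionally sub-exponential. Bernstein's inequality gives $\mathbb P(|\Phi-\mathbb E\Phi|>\eta)\le2\exp(-cm)$.

Choose $\eta$, then $\beta$, then $\kappa$. ∎

Given a unit vector $w\in\mathbb R^k$ and $z=\bar Aw+t\mathbf 1$, its *associated model neuron* has $J=\{i:|w_i|>\kappa\}$, the same weights on $J$, the same $t$, and $s=\sigma|w_{J^c}|$.

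**Lemma 5.** For every small $\epsilon>0$ there is $\kappa>0$ such that, with high probability, (a) and (b) hold for all such $z$ and all $j$. The constant $C$ depends only on the distribution.

(a) If $p<1$, $w_j=0$, $z\ge0$ on $\{A_j=0\}$ and $\langle A_j,z\rangle\le\epsilon$, then $\Delta_1\le s\sqrt\alpha+C\epsilon$.

(b) If $z\ge0$ and $\|z\|\le1+\epsilon$, then $\Delta_2\le s\sqrt\alpha+C\epsilon$.

(c) For $X$ as in Lemma 4 and any fixed set $T$ of unit vectors, with probability at least $1-\exp(-cm)$ we have $\|Xv\|\ge1-\omega(T)/\sqrt m-\epsilon$ for all $v\in T$.

**Proof.** In (a) and (b), let $Q$ be the set of vectors satisfying the stated inequalities. These inequalities and $\|\bar Aw\|\le C$ force $|t|\le C$.

Fix $J$, and in (a) also fix $j$. Round $(w_J,t,s)$ to an $\epsilon$-net, whose size does not depend on $N$. Rounding changes $z$ and the $\Delta_i$ by at most $C\epsilon$. Condition on the columns in $J$, and in (a) on column $j$. Put $y=\bar A_Jw_J+t\mathbf 1$.

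Apply Lemma 4 to the remaining columns of $\bar A/\sigma$, to the set $Q-y$, and to the vectors $v=\sigma w_{J^c}$ whose norm is within $\epsilon$ of $s$. Their width is at most $(s+\epsilon)\sqrt k$. If a corresponding $z$ lies in $Q$, we obtain

$$\mathbb E_g\,d_R(y+sg,Q)\le s\sqrt\alpha+C\epsilon. \tag{10}$$

We now bound the left side from below, assuming as we may that $\Delta_i>\epsilon$. In the two cases take

$$\zeta=\frac{\mu t_+e_j-1_{e_j=0}Z_-}{\Delta_1},\qquad \zeta=\frac{(1-1/\|Z_+\|)_+\,Z_+-Z_-}{\Delta_2}.$$

Both have norm one. In (a), $\mathbb E\zeta Z=\Delta_1$, and $h\le\epsilon$ on vectors of this form, because the coefficient of $e_j$ is at most one. In (b), $\mathbb E\zeta Z-\|\zeta_+\|=\Delta_2$, and $h(\zeta)=(1+\epsilon)\|\zeta_+\|$.

In the numerators, truncate the variables $Z_\pm$ at a large constant, and then multiply $\zeta$ by $1-\epsilon$. Uniform sub-Gaussianity shows that this costs at most $C\epsilon$, and that the resulting bound $R$ on $|\zeta|$ does not depend on $J$ or $\kappa$. We can therefore choose $R$ before $\kappa$.

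Evaluate this test function on each row. The rows of $(A_j,y+sg)$ are i.i.d., so Bernstein's inequality gives $d_R(y+sg,Q)\ge\Delta_i-C\epsilon$ outside an exponentially unlikely event. Since $d_R\ge0$, Markov's inequality gives the same bound for its $g$-expectation, with a larger $C$, outside an exponentially unlikely event for the columns.

As $|J|\le\kappa^{-2}$, there are only polynomially many choices of $J$, $j$ and net point. A union bound and (10) prove (a) and (b).

For (c), split $v$ in the same way and use $Q=\{0\}$. The model variable has norm one, and the test is $\zeta=Z/\|Z\|$. The small parts $v_{J^c}$ lie in a coordinate projection of $T$, which has width at most $\omega(T)$. Since $\|Xv\|\ge d_R(Xv,\{0\})$, the same argument gives (c) after decreasing $\epsilon$. ∎

#### A.3.4 Proof of disentanglement below capacity

We prove part 1 of Theorem 1 and part 2 of Theorem 2 by verifying (3). In every case we will have $\alpha<\alpha_c$. For the denser binary factors this holds because $\alpha_c\ge\min(p,(1-p)\psi(1))>1/60$.

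*Neurons close to a pure neuron.* By Lemma 3(a),

$$\Delta_1-s\sqrt\alpha\ge\big(1-\sqrt{\alpha/\alpha_c}\big)\,c.$$

Lemma 5(a) therefore supplies $\epsilon_1>0$ with the following property. Whenever $|v|=1$, $v_j=0$, and $y=\bar Av+t\mathbf 1$ is nonnegative on $\{A_j=0\}$, we have $\langle A_j,y\rangle>\epsilon_1$.

Consider a neuron with $w_j=1$ whose other weights have norm $\lambda\in(0,\epsilon_1]$. It equals $A_j+\lambda y$ for such a $y$. As all $c_i\le2$,

$$\|z\|^2\ge\|A_j\|^2+2\lambda\langle A_j,y\rangle>c_j+2\lambda^2\ge\sum_ic_iw_i^2 .$$

If $e$ is symmetric, the same argument applied to $B-A$ covers $w_j=-1$.

*All other neurons.* Normalise $|w|=1$. Every $w_j$ is now less than $(1+\epsilon_1^2)^{-1/2}$, and so is every $|w_j|$ in the symmetric case. Lemma 3(b) gives $\Delta_2\ge c'$ for a constant $c'>0$.

If Lemma 3(c) applies and $\alpha<\alpha_*$, then

$$\Delta_2-s\sqrt\alpha\ge\big(1-\sqrt{\alpha/\alpha_*}\big)\,c'.$$

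For a general distribution, restrict to $\alpha\le\alpha_c/2$. Then $\epsilon_1$ and $c'$ can be chosen independently of $\alpha$. Since $s\le1$, the difference $\Delta_2-s\sqrt\alpha$ is again bounded below by a positive constant when $\alpha<\alpha_0:=\min(\alpha_c/2,c'^2)$.

In both situations, Lemma 5(b) with a small $\epsilon$ gives $\|z\|>1+\epsilon$. Since $\max_jc_j\to1$, this proves (3).

*Generalisation.* Every column contains a zero, so a pure neuron with positive weight is nonnegative on the whole range. If $\mu<B/2$, negative weights cost strictly more and are not used. In the symmetric case every column also contains $B$, which covers negative weights. The read-out is exact because $WM=D$ and $W\mathbf b_z+\mathbf b_x=0$. ∎

#### A.3.5 Proof of mixing above capacity

We prove part 2 of Theorem 1 for every bounded distribution. Choose $\alpha'\in(\alpha_c,\alpha)$ and a set $O$ of $m=\lceil\alpha'N\rceil$ factors.

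*A cheaper neuron for each $j\notin O$.* By duality for convex quadratic programs,

$$\min_{z=A_j+\bar A_Ov+t\mathbf 1\ge0}\big(\|z\|^2+|v|^2\big)=\max_{\zeta\perp\mathbf 1}\big(2\langle\zeta,A_j\rangle-\|\zeta_+\|^2-|\bar A_O^\top\zeta/N|^2\big). \tag{11}$$

As $A_j\ge0$, the expression being maximised is at most

$$\|A_j\|^2-\|\zeta_+-A_j\|^2-|\bar A_O^\top\zeta/N|^2 .$$

We show that one of the subtracted terms is bounded away from zero. Fix a small $\eta$, and let

$$T_j=\{\zeta/|\zeta|:\ \zeta\perp\mathbf 1,\ \|\zeta_+-A_j\|\le\eta\}.$$

Let $t_*$ attain (2). For $\zeta$ as in this definition,

$$\langle g,\zeta\rangle=\langle g+t_*,\zeta\rangle\le\langle g+t_*,A_j\rangle+\eta\|g+t_*\|+\|(g+t_*)_-1_{\zeta<0}\|\,\|\zeta_-\|.$$

The fraction of trials with $\zeta<0$ and $A_j>0$ is at most $\mathbb P(0<e\le\sqrt\eta)+2\eta$, which tends to zero with $\eta$. By Hölder's inequality, these trials contribute at most the fourth root of that fraction times $\langle g^4,\mathbf 1\rangle^{1/4}$ to the norm of $(g+t_*)_-1_{\zeta<0}$.

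Also $\|\zeta_+\|$ is within $2\eta$ of one. So, up to errors that are small relative to $\|\zeta\|$, the bound on $\langle g,\zeta\rangle$ is

$$\mu t_*\|\zeta_+\|+\sqrt{(1-p)\psi(t_*)}\,\|\zeta_-\|\le\sqrt{\alpha_c}\,\|\zeta\|.$$

Thus $\omega(T_j)\le(\sqrt{\alpha_c}+o_\eta(1))\sqrt N$ for large $N$, where $o_\eta(1)\to0$ as $\eta\to0$.

The set $T_j$ is independent of $X=\bar A_O^\top/\sigma$. For small $\eta$, Lemma 5(c) gives $\|Xv\|\ge c$ on every $T_j$. Finally,

$$|\bar A_O^\top\zeta/N|^2=\sigma^2\,\frac mN\,\|\zeta\|^2\,\big\|X\zeta/|\zeta|\big\|^2 .$$

Hence the value of (11) is at most $1-c$ for some $c>0$ and all $j\notin O$.

*A cheaper code.* Use the minimiser of (11) for each $j\notin O$, and use $A_j$ for each $j\in O$. Then $M=I+V$, where $V$ has zero diagonal and $V^2=0$. The read-out $W=D(I-V)$ has $\|W\|_F^2=k+\|V\|_F^2$. Therefore

$$\mathcal E+\|W\|_F^2\le2k-c(k-m)+o(k).$$

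By the arithmetic–geometric mean inequality, there is $c''>0$ such that every optimal code has

$$\mathcal E\|W\|_F^2\le(1-c'')k^2. \tag{12}$$

*Optimal codes are mixed.* Take a neuron whose largest weight in absolute value is $w_j$, and call its other weights $v$. It is within $C|v|$ of $z'=z-\bar Av$, which is affine in $A_j$.

Average the inequality $z\ge0$ over the trials where $A_j\le\epsilon$ if $w_j>0$, or where $A_j\ge B-\epsilon$ if $w_j<0$. These trials form a positive fraction. It follows that $z'$ has mean at least $(\mu-2\epsilon)|w_j|-C_\epsilon|v|$. Its standard deviation is $(\sigma+o(1))|w_j|$. Hence

$$\|z\|\ge(1-3\epsilon)|w_j|-C_\epsilon|v|.$$

Sum over neurons using Minkowski's inequality. By (4), $\|W\|_F\ge k/\|M\|_F$, so (12) gives

$$(1-3\epsilon)\sqrt{1-\operatorname{mix}(M)}-C_\epsilon\sqrt{\operatorname{mix}(M)}\le\sqrt{1-c''}.$$

For small $\epsilon$, this bounds $\operatorname{mix}(M)$ away from zero.

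*Optimal codes do not generalise.* A neuron that is nonnegative on all combinations can be written $z=b\mathbf 1+\sum_i|w_i|\ell_i$, with $b\ge0$ and $\ell_i\in\{A_i,B-A_i\}$. All terms are nonnegative, so $\|z\|^2\ge\sum_ic_iw_i^2$. By Lemma 1, a generalising code has $\mathcal E\|W\|_F^2\ge(1-o(1))k^2$. This contradicts (12). ∎

#### A.3.6 Proof that a dense neuron can win first

We prove part 3 of Theorem 2. Put $\lambda^2=2\ln(20N/k)$. Šidák's inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Writing $\bar A^\nu$ for the rows of $\bar A$,

$$\mathbb P_g\big(|\bar A^\nu\cdot g|\le\lambda|\bar A^\nu|\text{ for all }\nu\big)\ge\Big(1-\frac k{20N}\Big)^N\ge\exp(-k/10).$$

A Chernoff bound gives $\mathbb P(|g|^2\le k/4)\le\exp(-0.3k)$. So some $w$ in all the slabs has $|w|^2>k/4$.

With high probability, all rows have length $(1+o(1))\sigma\sqrt k$. Adding the least baseline to $\bar Aw$ then gives a neuron with

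$$\|z\|^2\le(16+o(1))\lambda^2\sigma^2|w|^2<\sum_jc_jw_j^2.$$

Append $\epsilon z$ to the disentangled code of Lemma 1, for which $\mathcal E=\|W\|_F^2$. The energy rises by $\epsilon^2\|z\|^2$. The least read-out cost, $\operatorname{tr}(M^\top M)^{-1}$, falls by $\epsilon^2\sum_jc_jw_j^2+O(\epsilon^4)$. For small $\epsilon$ the product decreases. ∎

#### A.3.7 Proof for arbitrary tuning curves

Every function of one binary factor is affine, so part 2 of Theorem 3 follows from (12) and Lemma 1. For part 1, we have $e\in\{0,1/\mu\}$, $\sigma^2=1-p$, $r\le1/2$, and $c_j=\|A_j\|^2$ with high probability.

*A dual certificate.* The vector $\bar A_j/\sigma^2$ equals $A_j$ on active trials and $-\mu/\sigma^2$ on silent ones. Its inner products with $\mathbf 1$ and with the $\bar A_i/\sigma$, $i\ne j$, are uniformly $O(\sqrt{\log N/N})$.

Restrict these $k$ vectors to $\{A_j=0\}$. Their Gram matrix is $(1-p)I+o(1)$ in operator norm, by entrywise concentration and $k^2\log N=o(N)$. So a combination of the restricted vectors, with coefficient norm $O(\sqrt{k\log N/N})$, cancels all those inner products. Its entries are $O(k\sqrt{\log N/N})=o(1)$.

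Adding this correction to $\bar A_j/\sigma^2$ gives columns $Y_j$ such that:

- $Y_j$ is orthogonal to $\mathbf 1$ and to every $A_i$ with $i\ne j$;
- $Y_j=A_j$ on active trials and $Y_j\le-\mu/2$ on silent trials;
- $\|Yu-\bar Au/\sigma^2\|=o(1)|u|$, uniformly in $u$.

We claim that

$$\|(Yu)_+\|^2\le\sum_jc_ju_j^2, \tag{13}$$

with equality only for nonnegative multiples of coordinate vectors.

Since $k/N\to0$, a net and Bernstein's inequality show that $\|(Yu-b)_+\|-\|(S_u/\sigma^2-b)_+\|\to0$ uniformly over unit $u$, for each fixed $b\ge0$.

Suppose $u_j=1$ and the remaining entries are $\lambda v$, with $|v|=1$ and $0<\lambda\le\lambda_0$. As $\langle A_j,Yv\rangle=0$,

$$\|(Yu)_+\|^2\le c_j+\lambda^2\Big(\|1_{A_j>0}Yv\|^2+\|(Yv-\mu/(2\lambda_0))_+\|^2\Big).$$

The first term in brackets tends uniformly to $r\le1/2$. The second is below $1/4$ for a small fixed $\lambda_0$. So (13) is strict here.

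For a general unit $u$, Lemma 2 gives $\|(S_u)_-\|\ge\theta\mu/\|\chi\|$. By (5), and since $5/8<\ln2$,

$$\frac{\|(S_u)_+\|^2}{\sigma^4}\le\frac{1-p\,\theta^2\exp(-\tfrac58(\theta^2-1))}{1-p}\le1 .$$

There is a uniform gap unless $\theta$ is near one, that is, unless $u$ is near a signed coordinate vector. Near a negative coordinate vector, the left side is near $r\le1/2$. Positive coordinate vectors were treated above. This proves the claim.

*Optimality.* Let $z_l\in\mathbb R_+^N$ be the neurons of any feasible code. Put $u_{lj}=(D^\top W)_{jl}/\sqrt{c_j}$, and let $W_l$ be the columns of $W$. Exact read-out, $Y_j\perp\mathbf 1$ and (13) give

$$\sum_j\sqrt{c_j}=\sum_j\frac{\langle Y_j,A_j\rangle}{\sqrt{c_j}}=\sum_l\langle Yu_l,z_l\rangle\le\sum_l|W_l|\,\|z_l\|\le\|W\|_F\sqrt{\mathcal E}.$$

The code of Lemma 1 attains this bound, so every optimum gives equality throughout. For each nonzero neuron, equality forces $W_l\ne0$. It then forces $u_l$ to be a positive multiple of a coordinate vector, say the $j$th, and $z_l$ to be proportional to $(Y_j)_+=A_j$. ∎
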